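\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{An Elementary Derivation of Optimal Decision Rules for Simple Hypothesis Testing under a General Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simple $M$-ary hypothesis testing is studied for objectives and constraints that are arbitrary functions of the error probabilities. A theorem of Dulek, Ozturk, and Gezici states that the optimum is attained by randomizing among $M(M-1)+1$ deterministic rules of Bayes type, all but one of which share the same weights, and that two rules suffice when ties have zero probability. A short, self-contained proof of the full theorem is presented. It is a single induction on the Bayes risk inequalities, based on the extreme and intermediate value theorems and on dominated convergence. Supporting hyperplanes, Carath\'eodory's theorem, extreme points, and the closedness of the set of achievable error probabilities are not needed. That closedness and the sufficiency of likelihood ratios are obtained as by-products.
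\end{abstract}

\section{Problem Statement}

An observation $\by\in\Gamma\subset\bbR^N$ is used to choose among $M\geq2$ simple hypotheses $\calH_0,\ldots,\calH_{M-1}$. Under $\calH_j$, it has density $f_j$ with respect to $\mu$, the Lebesgue or the counting measure. A decision rule $\bdelta=(\delta_0,\ldots,\delta_{M-1})$ is a measurable map from $\Gamma$ to probability vectors, where $\delta_i(\by)$ is the probability of declaring $\calH_i$. The rule is \emph{deterministic} if every $\delta_i$ takes only the values $0$ and $1$. The set of all rules is denoted by $\sfD$. The $d:=M(M-1)$ error probabilities
\begin{equation}\label{eq:pij}
p_{ij}:=\int_\Gamma \delta_i f_j\,d\mu,\qquad i\neq j,
\end{equation}
form a vector $\bp(\bdelta)\in\bbR^d$, and $\sfP:=\{\bp(\bdelta):\bdelta\in\sfD\}$. A \emph{randomization} among rules $\bdelta^\ell$ is a convex combination $\sum_\ell\lambda_\ell\bdelta^\ell$. By \eqref{eq:pij}, its error vector is $\sum_\ell\lambda_\ell\,\bp(\bdelta^\ell)$.

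For arbitrary functions $g_i$ and $h_j$, the design problem is
\begin{align}
\underset{\bdelta\in\sfD}{\text{minimize}}\quad & g_0(\bp(\bdelta))\nonumber\\
\text{subject to}\quad & g_i(\bp(\bdelta))\leq0,\quad 1\leq i\leq m,\nonumber\\
& h_j(\bp(\bdelta))=0,\quad 1\leq j\leq m'.\label{eq:opt}
\end{align}
The Bayesian, minimax, and Neyman--Pearson criteria are familiar instances. Dulek, Ozturk, and Gezici \cite{DOG} characterized the solution of \eqref{eq:opt} by following a ray to the boundary of $\sfP$, taking a supporting hyperplane there, and applying Carath\'eodory's theorem to the extreme points of the resulting face. This route also needs two facts that are used in \cite{DOG} without proof: $\sfP$ is closed, and its extreme points are attained by deterministic rules. Both belong to the classical theory of vector integrals \cite{DWW,Blackwell,Karlin}, and the first is commonly derived from the Banach--Alaoglu theorem. In multiclass classification, a two-rule statement is obtained in \cite{Wang} under a continuity assumption, again from compactness and supporting hyperplanes, and a bound of Carath\'eodory type is given in \cite{Narasimhan}.

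In this letter, the theorem of \cite{DOG} is proved without these two theorems of convex analysis and without these two facts. The simplification comes from working with the inequalities that the points of $\sfP$ satisfy, instead of with $\sfP$ itself. No intermediate point then has to be shown to be achievable.

\section{Preliminaries}

For a weight vector $\bv=(v_{ij})_{i\neq j}\in\bbR^d$, let $V_i:=\sum_{j\neq i}v_{ij}f_j$. The functions $W_i$ are defined from $\bw\in\bbR^d$ in the same way.

\subsection{Decision rules of Bayes type}

It follows from \eqref{eq:pij} that
\begin{equation}\label{eq:linear}
\bv^T\bp(\bdelta)=\int_\Gamma\sum_{i=0}^{M-1}\delta_iV_i\,d\mu\ \geq\ \int_\Gamma\min_i V_i\,d\mu .
\end{equation}
Equality holds for every deterministic rule that satisfies
\begin{equation}\label{eq:bayes}
\delta_\ell(\by)=1\ \text{ for some }\ \ell\in\argmin_{0\leq i\leq M-1}V_i(\by)
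\end{equation}
at each $\by$. As in \cite{DOG}, ties may be broken separately at each observation. The \emph{boundary set} $\sfB(\bv)$ consists of those $\by$ at which the minimizer in \eqref{eq:bayes} is not unique.

\subsection{Minimum risk over a menu of decisions}

A \emph{menu} $\sfA$ assigns to each $\by$ a nonempty set $\sfA(\by)\subset\{0,\ldots,M-1\}$, with each set $\{\by:i\in\sfA(\by)\}$ measurable. A \emph{selection} from $\sfA$ is a deterministic rule whose decision always lies in $\sfA(\by)$. Choosing the smallest index gives one such rule. Define
\begin{equation}\label{eq:menu}
r_{\sfA}(\bv):=\int_\Gamma\min_{i\in\sfA}V_i\,d\mu,\qquad
\sfA^{\bv}(\by):=\argmin_{i\in\sfA(\by)}V_i(\by).
\end{equation}
Then $\sfA^{\bv}$ is a menu contained in $\sfA$. By the identity in \eqref{eq:linear},
\begin{equation}\label{eq:tight}
\bv^T\bp(\bdelta)=r_{\sfA}(\bv)\ \text{ for every selection $\bdelta$ from }\sfA^{\bv}.
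\end{equation}
For the full menu $\sfF(\by):=\{0,\ldots,M-1\}$, the selections from $\sfF^{\bv}$ are exactly the rules \eqref{eq:bayes}.

\emph{\textbf{Property 1:} $r_{\sfA}$ is continuous, and $r_{\sfA}(c\bv)=c\,r_{\sfA}(\bv)$ for $c\geq0$.}

\textbf{Proof:} The integrands of $r_{\sfA}(\bv)$ and $r_{\sfA}(\bw)$ differ by at most $\sum_{i\neq j}|v_{ij}-w_{ij}|f_j$, whose integral is $\|\bv-\bw\|_1$. The second claim is clear from \eqref{eq:menu}.\hfill$\blacksquare$

\emph{\textbf{Property 2:} $r_{\sfA}(\bw+n\bv)-n\,r_{\sfA}(\bv)\to r_{\sfA^{\bv}}(\bw)$ as $n\to\infty$.}

\textbf{Proof:} The left side is the integral of
\[
\min_{i\in\sfA}\Big\{W_i+n\big(V_i-\min_{j\in\sfA}V_j\big)\Big\}.
\]
The coefficient of $n$ is zero for $i\in\sfA^{\bv}$ and positive for the other $i\in\sfA$. Hence the integrand is bounded in absolute value by the integrable function $\max_i|W_i|$, and at each $\by$ it equals $\min_{i\in\sfA^{\bv}}W_i$ for all large $n$. Dominated convergence gives the claim.\hfill$\blacksquare$

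\section{Characterization of Optimal Decision Rule}

The lemma below comes from repeating one step. A multiple of the error vector of a deterministic rule is subtracted from the target until a risk inequality becomes tight, say at $\bv$. Only decisions in $\sfA^{\bv}$ are allowed afterwards. By \eqref{eq:tight}, this settles the component along $\bv$, so each rule removes one dimension.

\emph{\textbf{Lemma:} Let $\bdelta^0$ be a selection from a menu $\sfA$, and let $\sfL\subset\bbR^d$ be a linear subspace of dimension $k$. Suppose that $\bp\in\bbR^d$ and $s\geq0$ satisfy
\begin{equation}\label{eq:hyp}
\bw^T\bp\geq s\,r_{\sfA}(\bw)\quad\text{for all }\bw\in\sfL.
\end{equation}
Then there are selections $\bdelta^1,\ldots,\bdelta^k$ from $\sfA$ and numbers $\lambda_0,\ldots,\lambda_k\geq0$ with sum $s$ such that
\begin{equation}\label{eq:concl}
\bp-\sum_{\ell=0}^{k}\lambda_\ell\,\bp(\bdelta^\ell)\ \text{ is orthogonal to }\sfL.
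\end{equation}
If $k\geq1$, then $\bdelta^1,\ldots,\bdelta^k$ can all be taken from $\sfA^{\bv}$ for a single unit vector $\bv\in\sfL$.}

\textbf{Proof:} See Appendix~\ref{app:lemma}.

The ideas in the lemma have well-known sources. The subtraction is the ray step of \cite{DOG}. Repeating it on smaller and smaller faces is the standard constructive proof of Carath\'eodory's theorem \cite{GLS}, which is applied to auctions in \cite{CDW}. Breaking ties by successive linear functionals goes back to work on vector integrals \cite{Blackwell,Olech}. Property~2 is an instance of the formula for the directional derivative of a support function \cite[Sec.~23]{Rockafellar}. The contribution here is to combine them through the induction hypothesis \eqref{eq:hyp}.

The theorem of \cite{DOG} now follows directly. As there, \eqref{eq:opt} is assumed to have a solution $\bdelta^\ast$.

\emph{\textbf{Theorem:} Let $\bdelta^0$ be a rule of the form \eqref{eq:bayes} for any prescribed weight vector. There is a weight vector $\bv\neq\boldsymbol{0}$ such that \eqref{eq:opt} is solved by\\
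Case 1: a randomization between $\bdelta^0$ and one rule of the form \eqref{eq:bayes} with weights $\bv$, if $\sfB(\bv)$ has zero probability under every hypothesis;\\
Case 2: in general, a randomization among $\bdelta^0$ and at most $M(M-1)$ rules of the form \eqref{eq:bayes}, all with the same weights $\bv$.}

\textbf{Proof:} By \eqref{eq:linear}, the lemma applies with $\sfA=\sfF$, $\sfL=\bbR^d$, $\bp=\bp(\bdelta^\ast)$, and $s=1$. It gives a unit vector $\bv$, selections $\bdelta^1,\ldots,\bdelta^d$ from $\sfF^{\bv}$, and a convex combination
\[
\bp(\bdelta^\ast)=\sum_{\ell=0}^{d}\lambda_\ell\,\bp(\bdelta^\ell).
\]
The rule $\sum_\ell\lambda_\ell\bdelta^\ell$ has the same error vector as $\bdelta^\ast$, so it is feasible and optimal. This proves Case~2. The rules $\bdelta^1,\ldots,\bdelta^d$ coincide outside $\sfB(\bv)$. In Case~1 their error vectors are therefore equal, and $\lambda_0\bdelta^0+(1-\lambda_0)\bdelta^1$ is optimal.\hfill$\blacksquare$

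Two points about the statement should be noted. First, $\bv\neq\boldsymbol{0}$ matters, since every deterministic rule satisfies \eqref{eq:bayes} with zero weights. Second, Case~1 of \cite{DOG} assumes that the boundary set has zero probability for all weight vectors, whereas only the constructed one is involved above. The present version thus implies the original one. The weakening is useful for $M\geq3$, where the assumption cannot hold for all nonzero weights: taking $v_{ij}=0$ for $i\leq1$ and $v_{ij}=1$ otherwise gives $\sfB(\bv)=\Gamma$.

The same construction yields the sufficiency result of \cite{DOG}, with ties included, as well as the closedness of $\sfP$.

\emph{\textbf{Corollary:} The set $\sfP$ is compact and equals
\begin{equation}\label{eq:P}
\{\bp\in\bbR^d:\bw^T\bp\geq r_{\sfF}(\bw)\text{ for all }\bw\in\bbR^d\}.
\end{equation}
Each of its points is attained by a rule that depends on $\by$ only through the likelihood ratios.}

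\textbf{Proof:} By \eqref{eq:linear}, $\sfP$ is contained in the closed set \eqref{eq:P}. The lemma with $\sfA=\sfF$, $\sfL=\bbR^d$, and $s=1$ gives the reverse inclusion, and $\sfP\subset[0,1]^d$ is bounded. For the last claim, use the smallest-index selection at every stage of the induction. Every menu that occurs is obtained from $\sfF$ by repeating the operation $\sfA\mapsto\sfA^{\bv}$. The resulting decisions are therefore determined by $(f_0(\by),\ldots,f_{M-1}(\by))$ and do not change when this vector is multiplied by a positive number.\hfill$\blacksquare$

\section{Numerical Example}

The construction is traced here on the first example of \cite{DOG}, in which $M=2$ and $\Gamma=\{00,01,10,11\}$. In this order, the probability masses are
\begin{align*}
f_0&=(0.36,\ 0.24,\ 0.24,\ 0.16),\\
f_1&=(0.01,\ 0.09,\ 0.09,\ 0.81).
\end{align*}
The optimal rule reported there has the error vector $\bp=[p_{10},p_{01}]^T=[0.2508,\,0.9797]^T$.

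Let $\bdelta^0$ always declare $\calH_0$, so that $\bp(\bdelta^0)=[0,1]^T$. Subtracting $\lambda_0=0.41$ times this vector leaves $\bq=[0.2508,\,0.5697]^T$ with mass $0.59$. The inequality in the direction $\bv=[-3,-8]^T$ is now tight, because $r_{\sfF}(\bv)=-9$ and $\bv^T\bq=-5.31=0.59\,r_{\sfF}(\bv)$. The menu $\sfF^{\bv}$ requires $\calH_1$ at $00$ and $\calH_0$ at $11$, and it allows both decisions at $01$ and $10$.

The smallest-index selection $\bdelta^1$ from this menu has the error vector $[0.36,\,0.99]^T$. Subtracting $\lambda_1=0.51$ times it makes the inequality in the orthogonal direction $[-8,3]^T$ tight. These weights resolve both ties in favor of $\calH_1$, which determines $\bdelta^2$. The remainder is $0.08\,[0.84,\,0.81]^T=0.08\,\bp(\bdelta^2)$. The three rules and the coefficients given in \cite{DOG} are thus recovered.

\section{Concluding Remarks}

The characterization of optimal decision rules in \cite{DOG} has been derived from the Bayes risk inequalities by one induction. Interior and boundary points of $\sfP$ are treated alike, as are continuous and discrete observations, and the two-rule case is read off from the general one. The only compact sets used are an interval and a finite-dimensional sphere. The argument also specifies how ties can be broken: by further comparisons of Bayes type, with mutually orthogonal weight vectors.

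\appendices
\section{Proof of Lemma}\label{app:lemma}

The proof is by induction on $k$. For $k=0$, take $\lambda_0=s$. Let $k\geq1$, and let $\sfS$ be the unit sphere of $\sfL$. For $0\leq\lambda\leq s$, put
\[
G(\lambda):=\min_{\bw\in\sfS}\Big\{\bw^T\big(\bp-\lambda\,\bp(\bdelta^0)\big)-(s-\lambda)\,r_{\sfA}(\bw)\Big\}.
\]
By Property~1, the minimum is attained, and the expression in braces is affine in $\lambda$ with a slope that is bounded on $\sfS$. Hence $G$ is continuous. Moreover, $G(0)\geq0$ by \eqref{eq:hyp}, and $G(s)\leq0$ because $\sfS=-\sfS$. Choose $\lambda_0\in[0,s]$ with $G(\lambda_0)=0$, and let $\bv\in\sfS$ attain this minimum. With $\bq:=\bp-\lambda_0\,\bp(\bdelta^0)$ and $t:=s-\lambda_0$, homogeneity gives
\begin{equation}\label{eq:step}
\bw^T\bq\geq t\,r_{\sfA}(\bw)\ \text{ for all }\bw\in\sfL,\qquad \bv^T\bq=t\,r_{\sfA}(\bv).
\end{equation}

Apply the inequality in \eqref{eq:step} to $\bw+n\bv$ and subtract $n$ times the equality. By Property~2, for every $\bw\in\sfL$,
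\[
\bw^T\bq\ \geq\ t\big[r_{\sfA}(\bw+n\bv)-n\,r_{\sfA}(\bv)\big]\ \xrightarrow[n\to\infty]{}\ t\,r_{\sfA^{\bv}}(\bw).
\]
The induction hypothesis therefore applies to $\bq$, $t$, any selection $\bdelta^1$ from the menu $\sfA^{\bv}$, and the $(k-1)$-dimensional subspace $\sfL\cap\bv^\perp$. It provides selections $\bdelta^2,\ldots,\bdelta^k$ from $\sfA^{\bv}$ and numbers $\lambda_1,\ldots,\lambda_k\geq0$ with sum $t$ such that
\[
\bz:=\bq-\sum_{\ell=1}^{k}\lambda_\ell\,\bp(\bdelta^\ell)
\]
is orthogonal to $\sfL\cap\bv^\perp$. By \eqref{eq:tight} and \eqref{eq:step}, also $\bv^T\bz=t\,r_{\sfA}(\bv)-t\,r_{\sfA}(\bv)=0$. Thus $\bz$ is orthogonal to $\sfL$, which is \eqref{eq:concl}.\hfill$\blacksquare$

\end{document}
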